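# Short proofs for two modified proximal point algorithms in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the existence and convergence theorems of Kimura and Kohsaka on the Mann type and Halpern type proximal point algorithms for a proper lower semicontinuous convex function on a Hadamard space. All their conclusions are obtained under their assumptions on the coefficients. The proofs rest on one resolvent inequality and one elementary property of asymptotic centers, both proved here.

*2020 Mathematics Subject Classification.* 47H10, 47J25, 52A41, 90C25.

*Key words and phrases.* Asymptotic center, convex function, Hadamard space, proximal point algorithm, sublevel set.

## 1. Introduction

The proximal point algorithm goes back to Martinet [12] and Rockafellar [14]. For a proper lower semicontinuous convex function $f$ on a Hadamard space $X$, it iterates the resolvents
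$$J_{\lambda f}x=\operatorname*{argmin}_{y\in X}\Big\{f(y)+\frac1{2\lambda}d(y,x)^2\Big\}\qquad(\lambda>0,\ x\in X),$$
which are well defined and single valued by the work of Jost [8] and Mayer [13]. Bačák extended a Hilbert space theorem of Brézis and Lions [4] to this setting.

**Theorem 1.1** ([1, Theorem 1.4])**.** *Suppose that $f$ has a minimizer, $\lambda_n>0$, and $\sum_n\lambda_n=\infty$. Then every sequence satisfying $x_{n+1}=J_{\lambda_nf}x_n$ is $\Delta$-convergent to a minimizer of $f$.*

In 2016, Kimura and Kohsaka [10] studied the Mann type and Halpern type schemes
$$x_{n+1}=\alpha_nx_n\oplus(1-\alpha_n)J_{\lambda_nf}x_n,\tag{1.1}$$
$$y_{n+1}=\alpha_nv\oplus(1-\alpha_n)J_{\lambda_nf}y_n,\tag{1.2}$$
whose Hilbert space versions had been considered by Kamimura and Takahashi [9]. Their two main results are as follows.

- [10, Theorem 4.2]. Let $\alpha_n\in[0,1[$ and $\sum_n(1-\alpha_n)\lambda_n=\infty$. Then $f$ has a minimizer exactly when $\{J_{\lambda_nf}x_n\}$ is bounded. If a minimizer exists and $\sup_n\alpha_n<1$, then $\{x_n\}$ and $\{J_{\lambda_nf}x_n\}$ are $\Delta$-convergent to the same minimizer.
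- [10, Theorem 5.1]. Let $\alpha_n\in[0,1]$ and $\lambda_n\to\infty$. Then $f$ has a minimizer exactly when $\{J_{\lambda_nf}y_n\}$ is bounded. If a minimizer exists, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$, then $\{y_n\}$ and $\{J_{\lambda_nf}y_n\}$ converge to the minimizer nearest to $v$.

A separate argument [10, Theorem 5.4] gives the last convergence statement when $\alpha_n>0$ and only $\inf_n\lambda_n>0$ is assumed of $\{\lambda_n\}$.

The proofs in [10] use a minimization theorem for weighted averages of squared distances, an inequality between two resolvents, the existence of $\Delta$-convergent subsequences, $\Delta$-lower semicontinuity, an Opial type lemma imported from CAT(1) spaces, and a variant of Maingé's lemma [11]. Later work has aimed at greater generality. Sipoş [15] extended [10, Theorem 5.4] to abstract families of resolvents, using Maingé's lemma and a Browder type convergence theorem. Chaipunya and Kohsaka [6] treat variants of the algorithm for monotone vector fields, and their preliminaries again include the minimization theorem, $\Delta$-compactness, and the Opial and Maingé type lemmas.

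Our purpose is to prove the three theorems of [10] with none of these tools. We work with the values and sublevel sets of $f$, so our method does not cover the more general settings of [6, 15]. There are three observations.

1. For either scheme, the resolvent sequence has a minimizing subsequence if it is bounded. The asymptotic center of that subsequence is a minimizer.
2. In (1.1), the distance from $x_n$ to each sublevel set above the infimum tends to zero. To see this, one looks back to the last visit of the resolvent sequence to that set.
3. In (1.2), it suffices to keep the term $f(J_{\lambda_nf}y_n)-\inf f(X)$ in the basic estimate. One argument then covers both conditions on $\{\lambda_n\}$, since it needs only $\alpha_n/\lambda_n\to0$ in their place.

The lemmas of Sections 2 and 3 are standard in substance. The telescoping estimate and the Fejér argument in Section 4 follow [1, 10], and sublevel sets are already used in [1] to obtain Fejér monotonicity. Last index arguments appear in Maingé [11] and Solodov [16]. Balancing the optimality gap against a vanishing regularization term is familiar from Cabot [5] and from [16], and we claim no priority for the ratio condition. What we contribute is the resulting short route to the theorems of [10].

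## 2. Preliminaries

In what follows, $(X,d)$ is a Hadamard space, that is, a complete CAT(0) space. For $\alpha\in[0,1]$, we write $\alpha x\oplus(1-\alpha)y$ for the point on the geodesic from $x$ to $y$ at distance $(1-\alpha)d(x,y)$ from $x$. The only curvature property we need is
$$d\big(\alpha x\oplus(1-\alpha)y,z\big)^2\le\alpha d(x,z)^2+(1-\alpha)d(y,z)^2-\alpha(1-\alpha)d(x,y)^2\tag{2.1}$$
for all $x,y,z\in X$; see [2].

We fix a proper lower semicontinuous convex function $f\colon X\to\,]-\infty,\infty]$. For each real $c>\inf f(X)$, the sublevel set
$$L_c=\{x\in X:f(x)\le c\}$$
is nonempty, closed, and convex. The intersection of these sets is the set $\operatorname{argmin}_Xf$ of minimizers. The metric projection $P_C$ onto a nonempty closed convex set $C$ is the resolvent of the function that equals $0$ on $C$ and $\infty$ elsewhere.

An *asymptotic center* of a bounded sequence $\{w_n\}$ is a minimizer of $y\mapsto\limsup_nd(w_n,y)$. The sequence is *$\Delta$-convergent* to $p$ if $p$ is the unique asymptotic center of each of its subsequences.

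Apart from (2.1) and the existence of resolvents, which the definition of the algorithms presupposes, no result is quoted in the proofs.

**Lemma 2.1.** *Let $h\colon X\to\,]-\infty,\infty]$ be proper, lower semicontinuous, and bounded below. Suppose that*
$$h\big(\alpha x\oplus(1-\alpha)y\big)\le\alpha h(x)+(1-\alpha)h(y)-\alpha(1-\alpha)d(x,y)^2\tag{2.2}$$
*for all $x,y\in X$ and $\alpha\in\,]0,1[$. Then $h$ has a unique minimizer $p$, and $h(p)+d(p,y)^2\le h(y)$ for all $y\in X$.*

*Proof.* Put $l=\inf h(X)$. Taking $\alpha=1/2$ gives $d(x,y)^2\le2(h(x)-l)+2(h(y)-l)$. Hence a minimizing sequence is Cauchy, and its limit $p$ satisfies $h(p)=l$. Next, (2.2) gives
$$l\le\alpha h(y)+(1-\alpha)l-\alpha(1-\alpha)d(p,y)^2,$$
that is, $l+(1-\alpha)d(p,y)^2\le h(y)$. Letting $\alpha\downarrow0$ yields the inequality, and hence uniqueness. $\square$

## 3. Basic properties of resolvents and asymptotic centers

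We apply Lemma 2.1 twice. The first application is the usual resolvent inequality; compare [10, (3.1)].

**Lemma 3.1.** *Let $\lambda>0$, $x\in X$, and $z=J_{\lambda f}x$. Then $f(z)$ is finite and*
$$d(z,y)^2+d(x,z)^2+2\lambda\big(f(z)-f(y)\big)\le d(x,y)^2\tag{3.1}$$
*whenever $f(y)<\infty$. In particular, if $C$ is nonempty, closed, and convex, then $d(P_Cx,y)\le d(x,y)$ for all $y\in C$.*

*Proof.* The proper lower semicontinuous function $h=2\lambda f+d(\cdot,x)^2$ is minimized at $z$. It satisfies (2.2) by (2.1) and the convexity of $f$. Now apply Lemma 2.1. $\square$

The second application concerns asymptotic centers; compare [7, Proposition 7] and [3, Lemma 3.1].

**Lemma 3.2.** *A bounded sequence $\{w_n\}$ has a unique asymptotic center $q$, and the following hold.*

(i) *$d(q,y)\le\limsup_nd(w_n,y)$ for all $y\in X$;*

(ii) *if $d(w_n,L_c)\to0$ for every real $c>\inf f(X)$, then $q\in\operatorname{argmin}_Xf$.*

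*Proof.* The function $r(y)=\limsup_nd(w_n,y)$ is $1$-Lipschitz, and $r^2$ satisfies (2.2) by (2.1). By Lemma 2.1, $r$ has a unique minimizer $q$, and $r(q)^2+d(q,y)^2\le r(y)^2$. This gives (i).

For (ii), fix $c>\inf f(X)$ and put $C=L_c$. By the triangle inequality and Lemma 3.1,
$$d(P_Cq,w_n)\le d(P_Cq,P_Cw_n)+d(w_n,C)\le d(q,P_Cw_n)+d(w_n,C)\le d(q,w_n)+2d(w_n,C).$$
Thus $r(P_Cq)\le r(q)$, so that $q=P_Cq\in L_c$. As $c$ is arbitrary, $q$ minimizes $f$. $\square$

**Corollary 3.3.** *If $\{w_n\}$ is bounded and $\liminf_nf(w_n)=\inf f(X)$, then $f$ has a minimizer $q$ such that $d(q,y)\le\sup_nd(w_n,y)$ for all $y\in X$.*

*Proof.* Take a subsequence along which $f$ tends to $\inf f(X)$. It lies eventually in each $L_c$, so Lemma 3.2 applies to it. $\square$

## 4. $\Delta$-convergence of the Mann type algorithm

We now prove the first main theorem of Kimura and Kohsaka.

**Theorem 4.1** ([10, Theorem 4.2])**.** *Let $X$ be a Hadamard space and $f\colon X\to\,]-\infty,\infty]$ a proper lower semicontinuous convex function. Let $\alpha_n\in[0,1[$ and $\lambda_n>0$ satisfy $\sum_n(1-\alpha_n)\lambda_n=\infty$. Define $\{x_n\}$ by $x_1\in X$ and (1.1), and put $z_n=J_{\lambda_nf}x_n$.*

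(i) *$\{z_n\}$ is bounded if and only if $\operatorname{argmin}_Xf\ne\emptyset$.*

(ii) *If $\sup_n\alpha_n<1$ and $\operatorname{argmin}_Xf\ne\emptyset$, then $\{x_n\}$ and $\{z_n\}$ are $\Delta$-convergent to the same minimizer of $f$.*

*Proof.* By (2.1) and (3.1), whenever $f(y)<\infty$ we have
$$d(x_{n+1},y)^2\le d(x_n,y)^2-(1-\alpha_n)\Big(d(x_n,z_n)^2+2\lambda_n\big(f(z_n)-f(y)\big)\Big).\tag{4.1}$$
This has two consequences. First,
$$f(y)\le f(z_n)\quad\Longrightarrow\quad d(x_{n+1},y)\le d(x_n,y).\tag{4.2}$$
Second,
$$\liminf_{n\to\infty}f(z_n)=\inf f(X).\tag{4.3}$$
Indeed, otherwise there would be $y\in X$ and $\delta>0$ with $f(z_n)\ge f(y)+\delta$ for all large $n$. Summing (4.1) would then give $d(x_n,y)^2\to-\infty$.

We first prove (i). If $\{z_n\}$ is bounded, then a minimizer exists by (4.3) and Corollary 3.3. Conversely, if $u$ is a minimizer, then $\{d(x_n,u)\}$ is nonincreasing by (4.2), and $d(z_n,u)\le d(x_n,u)$ by (3.1). So $\{x_n\}$ and $\{z_n\}$ are bounded.

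We turn to (ii). Summing (4.1) with $y$ a minimizer and using $\sup_n\alpha_n<1$, we get $d(x_n,z_n)\to0$.

Fix $c>\inf f(X)$. By (4.3), $z_k\in L_c$ for infinitely many $k$. For large $n$, let $k=k(n)$ be the last index $k\le n$ with $z_k\in L_c$; then $k(n)\to\infty$. By this choice, $f(z_k)\le f(z_j)$ for $j=k,\dots,n$. Applying (4.2) at these steps with $y=z_k$, we obtain
$$d(x_{n+1},L_c)\le d(x_{n+1},z_{k(n)})\le d(x_{k(n)},z_{k(n)})\to0.$$
By Lemma 3.2, the asymptotic center of every subsequence of $\{x_n\}$ is therefore a minimizer.

Let $p$ be the asymptotic center of $\{x_n\}$ and $q$ that of a subsequence $\{x_{n_i}\}$. Both are minimizers, so $\{d(x_n,p)\}$ and $\{d(x_n,q)\}$ converge. Hence
$$\lim_nd(x_n,q)=\lim_id(x_{n_i},q)\le\lim_id(x_{n_i},p)=\lim_nd(x_n,p),$$
and $q=p$ by the uniqueness of $p$. Thus $\{x_n\}$ is $\Delta$-convergent to $p$. So is $\{z_n\}$, because $d(x_n,z_n)\to0$ implies that corresponding subsequences have the same asymptotic center. $\square$

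Taking $\alpha_n=0$ gives Theorem 1.1.

**Remark 4.2.** The proof of (ii) in [10] passes through $f(x_n)\to\inf f(X)$, which is formula (4.11) there. That step requires some $f(x_n)$ to be finite, and the hypotheses do not guarantee this. For example, let $X=\mathbb R$, let $f$ be $0$ at the origin and $\infty$ elsewhere, and take $x_1=1$, $\alpha_n=1/2$, and $\lambda_n=1$. Then $x_n=2^{1-n}$ and $f(x_n)=\infty$ for all $n$. The proof above never evaluates $f$ at $x_n$, so it covers every starting point.

## 5. Convergence of the Halpern type algorithm

The next theorem contains the second main theorem of Kimura and Kohsaka.

**Theorem 5.1.** *Let $X$ and $f$ be as in Theorem 4.1, and let $v\in X$, $\alpha_n\in[0,1]$, and $\lambda_n>0$. Define $\{y_n\}$ by $y_1\in X$ and (1.2), and put $z_n=J_{\lambda_nf}y_n$.*

(i) *If $\lambda_n\to\infty$, then $\{z_n\}$ is bounded if and only if $\operatorname{argmin}_Xf\ne\emptyset$.*

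(ii) *If $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, $\alpha_n/\lambda_n\to0$, and $\operatorname{argmin}_Xf\ne\emptyset$, then $\{y_n\}$ and $\{z_n\}$ converge to $Pv$, where $P$ is the metric projection onto $\operatorname{argmin}_Xf$.*

*Proof.* By (2.1), for every $y\in X$,
$$d(y_{n+1},y)^2\le\alpha_nd(v,y)^2+(1-\alpha_n)d(z_n,y)^2-\alpha_n(1-\alpha_n)d(v,z_n)^2.\tag{5.1}$$

We first prove (i). If $\{z_n\}$ is bounded, so is $\{y_n\}$ by (5.1). By (3.1), $f(z_n)\le f(y)+d(y_n,y)^2/(2\lambda_n)$ for every $y$. Hence $f(z_n)\to\inf f(X)$, and Corollary 3.3 provides a minimizer. Conversely, if $u$ is a minimizer, then (3.1), (5.1), and induction give
$$d(z_n,u)\le d(y_n,u)\le\max\{d(v,u),d(y_1,u)\}.$$

We turn to (ii). Put
$$p=Pv,\qquad D=d(v,p),\qquad s_n=d(y_n,p)^2,\qquad e_n=f(z_n)-f(p)\ge0.$$
By (3.1), $d(z_n,p)^2\le s_n-2\lambda_ne_n$. It is therefore enough to show $s_n\to0$. Inserting this bound in (5.1) gives
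$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_nD^2-(1-\alpha_n)\big(2\lambda_ne_n+\alpha_nd(v,z_n)^2\big).\tag{5.2}$$
Let $\varepsilon>0$. We claim that
$$2\lambda_ne_n+\alpha_nd(v,z_n)^2\ge\alpha_n(D^2-\varepsilon)\quad\text{for all large }n.\tag{5.3}$$
At any index where this inequality fails, we have $\alpha_n>0$,
$$d(v,z_n)^2<D^2-\varepsilon,\qquad\text{and}\qquad e_n<\frac{\alpha_n}{2\lambda_n}D^2.$$
Infinitely many such indices would thus give a bounded minimizing subsequence of $\{z_n\}$. Corollary 3.3 would then yield a minimizer $q$ with $d(v,q)^2\le D^2-\varepsilon$, contrary to the definition of $p$. This proves (5.3).

Choose $N$ such that the inequality in (5.3) and $\alpha_nD^2\le\varepsilon$ hold for all $n\ge N$. For these $n$, (5.2) gives
$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\big(\alpha_nD^2+(1-\alpha_n)\varepsilon\big)\le(1-\alpha_n)s_n+2\varepsilon\alpha_n.$$
Subtracting $2\varepsilon$ and iterating, we get
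$$s_{n+1}-2\varepsilon\le(s_N-2\varepsilon)\prod_{k=N}^n(1-\alpha_k).$$
The product tends to $0$ because $\sum_k\alpha_k=\infty$. Hence $\limsup_ns_n\le2\varepsilon$ for every $\varepsilon>0$, and $s_n\to0$. $\square$

**Corollary 5.2.** *In the setting of Theorem 5.1, suppose that $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, $\inf_n\lambda_n>0$, and $\operatorname{argmin}_Xf\ne\emptyset$. Then $\{y_n\}$ and $\{z_n\}$ converge to $Pv$.*

**Remark 5.3.** Corollary 5.2 contains [10, Theorem 5.4]. Its special case $\lambda_n\to\infty$, together with Theorem 5.1(i), is [10, Theorem 5.1]. Theorem 5.1(ii) also allows some step sizes tending to zero, such as $\lambda_n=1/\sqrt n$ with $\alpha_n=1/n$.
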